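# The Exact Optimal Delivery Load in Coded Caching with Arbitrary Placement Is Undecidable for 64 Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server delivers distinct files over a shared link to $K$ users who have cached arbitrary uncoded parts of the files. For clique cover delivery, the difficulty of this problem is governed by $K$ alone: once $K$ is fixed, the optimal load is a piecewise linear function of the subfile sizes. We show that this fails when all delivery codes are allowed. For every fixed $K\ge 64$, no algorithm can decide, from the subfile sizes, whether the optimal large-file load is at most a given number, or whether it equals the standard acyclic lower bound. The same holds for linear delivery over any finite field. Moreover, the optimal load of 64 users has no formula in terms of arithmetic, exponentials, logarithms and finite-dimensional optimization. In particular, it has no single-letter characterization with bounded alphabets. The proof uses the exponential number of subfiles to simulate a universal Turing machine with few users, and it passes the input of the machine through the subfile sizes. The results concern the exact optimum and do not exclude approximation.

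## I. Introduction

Coded caching lets one transmission serve several users, each of whom cancels the unwanted terms using its cache [1], [2]. For the placements of Maddah-Ali and Niesen with distinct requests, simple XOR transmissions are optimal among all codes. The matching converse is the acyclic bound of index coding [3]–[5].

Asghari, Ouyang, Nayyar and Avestimehr [6] asked how the server should deliver when the users fill their caches arbitrarily. An instance is then a list of $K2^{K-1}$ subfile sizes. Because index coding is hard [7], they restricted the server to clique covers. Within that class they gave an integer program for the optimum, whose size is double exponential in $K$, and a $(1+\log K)$-approximation that runs in time exponential in $K$. They also showed that time polynomial in $K$ does not suffice unless P = NP.

All of these costs are constants when $K$ is fixed. The hardness results for general index coding likewise use growing numbers of receivers. One could therefore hope that the unrestricted problem has a solution for each fixed $K$: a large linear program, a finite catalogue of codes, or at least an algorithm with some enormous dependence on $K$. This paper shows that no such solution exists.

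### A. Contribution

We construct placements for 64 users, indexed by an integer $n$. The pattern of who requests and who caches each subfile does not depend on $n$. Only the sizes vary, and they are affine functions of $n$ and $2^{-n}$. The optimal load meets an explicit lower bound if and only if a fixed machine runs forever on input $n$ (Theorem 1). When the bound is met, linear codes over any finite field approach it. When it is not, no code approaches it, even if the code is nonlinear and has a vanishing probability of error. It follows that the optimal load is undecidable (Theorem 2) and has no closed form (Theorem 3).

The construction overcomes three obstacles.

1. The machine needs thousands of variables with prescribed dependencies. We identify each variable by a *set* of users, so the number of users is logarithmic in the size of the machine.
2. The input must be encoded in the sizes, although the server can time-share between codes that would encode other inputs. A strictly convex size constraint forces the input to be exactly $n$.
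3. An infinite computation must fit into subfiles of finite normalized size. We give step $t$ the weight $2^{-t}$ and show that its weight cannot drop to zero.

### B. Notation

We write $[K]=\{1,\dots,K\}$. Logarithms are binary. A *polymatroid* is a monotone submodular function $h$ on the finite subsets of a ground set, with $h(\emptyset)=0$. As for entropy, we write $h(A\mid B)=h(A\cup B)-h(B)$ and $I(A;B\mid C)=h(A\mid C)-h(A\mid B,C)$. We say that $B$ *determines* $A$ if $h(A\mid B)=0$.

### C. Organization

Section II defines the problem. Section III states the main results, gives the construction and compares it with earlier work. Section IV treats closed forms and approximation, and Section V concludes. The proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [6]. There is one error-free shared link, and user $k\in[K]$ requests file $k$. For $\mathcal A\subseteq[K]\setminus\{k\}$, the subfile $W_{k,\mathcal A}$ consists of the bits of file $k$ that are cached by exactly the users in $\mathcal A$. A *placement* is the vector $\mathbf s=(s_{k,\mathcal A})$ of nonnegative subfile sizes, which everyone knows.

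At *scale* $b>0$, the subfile $W_{k,\mathcal A}$ has $\lfloor b\,s_{k,\mathcal A}\rfloor$ bits. All bits are independent and uniform. Bits that no user needs can be fixed to their most favorable values, so we omit them.

### B. Delivery Strategies

A delivery scheme broadcasts an arbitrary function $Y$ of the subfiles. Each user estimates its missing subfiles from $Y$ and its cache. A load $R$ is *achievable* if there is a sequence of schemes with $b\to\infty$, broadcast length at most $bR+o(b)$, and error probability tending to zero. Let $R^*(\mathbf s)$ be the least achievable load.

Define $R_q(\mathbf s)$ in the same way for zero-error linear schemes over $\mathbb F_q$, counting field symbols instead of bits. Both functions are positively homogeneous, and

$$R_{\rm ac}(\mathbf s)\le R^*(\mathbf s)\le R_q(\mathbf s).\tag{1}$$

Here $R_{\rm ac}$ is the acyclic bound [3]–[5], a maximum over the orderings $(k_1,\dots,k_K)$ of the users:

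$$R_{\rm ac}(\mathbf s)=\max_{(k_1,\dots,k_K)}\ \sum_{i=1}^K\ \sum_{\mathcal A:\ \mathcal A\cap\{k_1,\dots,k_{i}\}=\emptyset}s_{k_i,\mathcal A}.$$

### C. Problem Formulation

**Problem 1 (Optimal Delivery for $K$ Users).** The number $K$ is fixed. Given an integer placement $\mathbf s$ and an integer $\lambda$, decide whether $R^*(\mathbf s)\le\lambda$.

For clique covers, the corresponding problem is solved by examining a list of covers that depends only on $K$.

## III. Undecidability of the Optimal Delivery Problem

**Theorem 1.** There are an undecidable set $\mathcal H$ of integers $n\ge2$, placements $\mathbf s(n)$ for 64 users, and numbers $\lambda(n)$ with the following properties. The entries of $\mathbf s(n)$ and the number $\lambda(n)$ are affine functions of $(n,2^{-n})$ with rational coefficients. For every $n\ge 2$ and every prime power $q$:

1. $R_{\rm ac}(\mathbf s(n))\ge\lambda(n)$.
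2. If $n\notin\mathcal H$, then $R^*(\mathbf s(n))=R_q(\mathbf s(n))=\lambda(n)$.
3. If $n\in\mathcal H$, then $R_q(\mathbf s(n))\ge R^*(\mathbf s(n))>\lambda(n)$.

**Theorem 2.** For every fixed $K\ge64$, Problem 1 is undecidable. It is also undecidable whether a given integer placement satisfies $R^*(\mathbf s)=R_{\rm ac}(\mathbf s)$. Both statements hold with $R_q$ in place of $R^*$.

*Proof of Theorems 1 and 2.* See Appendix F.

The rest of this section builds the placements.

### A. From Check Systems to Placements

A *check system* has the following finite ingredients.

- There is a set $\mathcal V$ of *sources* and a set $\mathcal C$ of *checks*. Each element $e\in\mathcal V\cup\mathcal C$ has a size $d_e\ge0$. We write $d(\mathcal J)=\sum_{e\in\mathcal J}d_e$.
- There is a set of *tags*. Each tag $\theta$ is attached to a set $\mathcal L_\theta\subseteq\mathcal V$ of sources. Each check $c$ carries a nonempty set $\mathcal T_c$ of tags, and $\mathcal T_c\not\subseteq\mathcal T_{c'}$ whenever $c\ne c'$. The *scope* of $c$ is $\mathcal N_c=\bigcap_{\theta\in\mathcal T_c}\mathcal L_\theta$.
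- There is a list of *requirements* $\mathcal L\to\mathcal P$, where $\mathcal L$ and $\mathcal P$ are disjoint sets of elements. One requirement has $\mathcal P=\mathcal V$, and all others have $\mathcal P\subseteq\mathcal C$.

The intended meaning is that the sources are independent, each check is a function of its scope, and $\mathcal L$ determines $\mathcal P$ in each requirement.

The associated placement has one user for each tag and one for each requirement. For a tag $\theta$, put $\mathcal P_\theta=\{c:\theta\in\mathcal T_c\}$. Every user $k$ now has a pair $(\mathcal L_k,\mathcal P_k)$. For each $e\in\mathcal P_k$, user $k$ requests a *piece* $X_{e,k}$ of size $d_e$. This piece is cached by exactly the users $l\ne k$ with $e\in\mathcal L_l\cup\mathcal P_l$. Pieces with the same requester and the same set of caching users are concatenated into one subfile. The target load is

$$\lambda=d(\mathcal C).$$

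A *linear solution* over $\mathbb F_q$ at scale $b$, with *defect* $\delta$, is defined when all the numbers $bd_e$ are integers. Let $x=(x_v)_{v\in\mathcal V}$ with $x_v\in\mathbb F_q^{bd_v}$, and put $\sigma_v(x)=x_v$. The solution consists of linear maps $\sigma_c(x)\in\mathbb F_q^{bd_c}$, each depending only on $x_{\mathcal N_c}$, and a linear map $\eta(x)\in\mathbb F_q^{\delta}$. For each requirement, $\sigma_{\mathcal P}(x)$ must be a linear function of $\sigma_{\mathcal L}(x)$ and $\eta(x)$.

**Lemma 1.** The placement of a check system satisfies $R_{\rm ac}\ge\lambda$. If the system has linear solutions over $\mathbb F_q$ at arbitrarily large scales $b$ with defect $o(b)$, then $R_q\le\lambda$.

*Proof.* See Appendix A.

The converse must apply the same check many times to different arguments, although a nonlinear code offers no matrices to multiply. The next lemma provides a substitute. A *copy* of a source $v$ is a pair $(v,i)$ with $i\in\mathbb N$. An *instance* of a check $c$ is a choice of one copy of each source in $\mathcal N_c$. We call these copies its *arguments*.

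**Lemma 2.** Suppose that the placement of a check system satisfies $R^*\le\lambda$. Then there is a polymatroid $h$ on the set of all copies and instances with the following properties.

- **(G1)** On a set of copies, $h$ equals the sum of their sizes.
- **(G2)** An instance of $c$ has $h\le d_c$ and is determined by its arguments.
- **(G3)** For every choice of one copy of each source, every requirement holds for these copies and the instances on them.
- **(G4)** $h$ is invariant under permutations of the copies of any one source.

*Proof.* See Appendix B.

### B. The Machine and Its Tiles

We use one published fact about computation. There is a Turing machine with 7 states and 4 symbols for which halting is undecidable on configurations with finitely many nonblank cells [8], [9]. Name the symbols $0,1,2,3$, with $0$ blank. There are finitely many pairs of a state and a scanned symbol. We can therefore fix a pair $(q_0,a_0)$ such that halting is undecidable from the configurations with that pair.

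We turn the machine into a rewriting system with unary input. In this subsection $q$ ranges over the states, and $a,a'$ range over $\{0,1,2,3\}$. There are 42 *letters*:

- the special letters $\#,\ \vdash,\ \circ,\ \bullet$;
- the 15 *plain* letters $\square,\ \ast,\ 0,1,2,3,4,\ \dashv,\ \dashv_q$;
- the 23 *head* letters $\mathsf A,\mathsf B,\mathsf F,\mathsf T,\mathsf I,\ \mathsf C_a,\ q^{\triangleleft},\ q^{\triangleright}$.

There are at most 120 *productions*.

| Purpose | Productions | Number |
|---|---|---|
| Read the input | $\bullet\mathsf A\to\mathsf B{\dashv}$, $\ \bullet\mathsf B\to\mathsf B{\ast}$, $\ \square\mathsf B\to\square\mathsf F$ | 3 |
| Move right | $\mathsf Fz\to z\mathsf F$ for $z\in\{0,1,2,3,4,\ast\}$, $\ \mathsf F{\dashv}\to\mathsf T{\dashv}$ | 7 |
| Take one $\ast$ | ${\ast}\mathsf T\to\mathsf I{\dashv}$, $\ {\ast}\mathsf I\to\mathsf I{\ast}$ | 2 |
| Add one in base 5 | $a\mathsf I\to(a+1)\mathsf F$, $\ 4\mathsf I\to\mathsf I0$, $\ \square\mathsf I\to1\mathsf F$ | 6 |
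| Start the machine | $a\mathsf T\to\mathsf Ta$, $\ 4\mathsf T\to a_0\,q_0^{\triangleleft}$ | 5 |
| Instruction $(q,a)\mapsto(q',a')$ | both $q^{\triangleright}a$ and $a\,q^{\triangleleft}$ become $a'q'^{\,\triangleright}$ for a right move, or $q'^{\,\triangleleft}a'$ for a left move | $\le56$ |
| Extend the tape left | $\square q^{\triangleleft}\to0\,q^{\triangleleft}$ | 7 |
| Extend the tape right | $q^{\triangleright}{\dashv}\to\mathsf C_0{\dashv_q}$, $\ a\mathsf C_{a'}\to\mathsf C_a a'$, $\ \square\mathsf C_a\to a\mathsf F$, $\ \mathsf F{\dashv_q}\to q^{\triangleleft}{\dashv}$ | 34 |

A halting pair $(q,a)$ has no production.

For $n\ge2$, the first *row* is $w_1={\vdash}{\circ}{\bullet}^n\mathsf A$. If $w_t={\vdash}{\circ}z$ and a production changes $z$ into $z'$, then $w_{t+1}={\vdash}{\circ}\square z'$. Let $\mathcal H$ be the set of $n\ge2$ for which this process reaches a row where no production applies.

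**Example 1.** For $n=3$ the first four rows are

$${\vdash}{\circ}{\bullet}{\bullet}{\bullet}\mathsf A,\qquad {\vdash}{\circ}\square{\bullet}{\bullet}\mathsf B{\dashv},\qquad {\vdash}{\circ}\square\square{\bullet}\mathsf B{\ast}{\dashv},\qquad {\vdash}{\circ}\square\square\square\mathsf B{\ast}{\ast}{\dashv}.$$

In general, $w_t$ has $n+2+t$ letters, of which $\max(n-t+1,0)$ are $\bullet$.

We describe one rewriting step by *tiles*. A tile has a west color, an east color, a bottom letter and a top letter. The colors are start, end, in, left, pre, and two colors $\mathrm{mid}_\pi,\mathrm{post}_\pi$ for each production $\pi$. There are at most 245 colors. We call *in* and *left* the *reversible* colors.

The table lists the tiles and their sizes. The constant $D$ is the total number of tiles.

| Tile | West | East | Bottom | Top | Size |
|---|---|---|---|---|---|
| $\tau_L$ | start | in | $\#$ | $\circ$ | $1$ |
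| $\tau_M$ | in | in | $\#$ | $\bullet$ | $n$ |
| $\tau_R$ | in | end | $\#$ | $\mathsf A$ | $1$ |
| $\tau_\vdash$ | start | left | $\vdash$ | $\circ$ | $1$ |
| $\tau_\circ$ | left | pre | $\circ$ | $\square$ | $1$ |
| $\tau_\bullet$ | pre | pre | $\bullet$ | $\bullet$ | $n-2+2^{1-n}$ |
| passive, for plain $z$ and $\gamma\in\{\mathrm{pre},\mathrm{post}_\pi\}$ | $\gamma$ | $\gamma$ | $z$ | $z$ | $n+4$ |
| first tile of $\pi:z_1z_2\to z_1'z_2'$ | pre | $\mathrm{mid}_\pi$ | $z_1$ | $z_1'$ | $n+4$ (see below) |
| second tile of $\pi$ | $\mathrm{mid}_\pi$ | $\mathrm{post}_\pi$ | $z_2$ | $z_2'$ | $n+4$ |
| spare, for plain or head $z$ | start | end | $z$ | $z$ | $D(n+4)$ |

There are two exceptions. The first tiles of the productions for $\bullet\mathsf A$ and $\bullet\mathsf B$ have sizes $\frac12$ and $\frac12-2^{-n}$, respectively. The tiles with bottom $\bullet$ therefore have total size

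$$n-1+2^{-n}=\sum_{\ell=1}^n2^{-\ell}(n-\ell+1).\tag{2}$$

This is the strictly convex constraint that fixes the input.

A *path* is a sequence of tiles in which each east color equals the next west color. A path has a bottom word and a top word.

**Lemma 3.** The set $\mathcal H$ is undecidable. For every row $w_t$ the following hold.

1. If no production applies to $w_t$, then no path has bottom word $w_t$.
2. Otherwise exactly one path $P_t$ has bottom word $w_t$.

Put $P_0=\tau_L\tau_M^n\tau_R$. Whenever $P_t$ exists, its top word is $w_{t+1}$ without the initial $\vdash$. No other path has both the same top word and the same last tile.

*Proof.* See Appendix C.

### C. The 64 Users

Let $i,j\in\mathbb Z_2$ be column and row parities, and let $m\in\{1,2\}$. For each tile $\tau$ there are four sources $(\tau,i,j)$, each of the size of $\tau$. There are three kinds of checks.

- For each color $\gamma$, the *horizontal gate* $\alpha(\gamma,i,j)$ has as *inputs* the sources $(\tau,i,j)$ with east color $\gamma$. Its *outputs* are the sources $(\tau,i+1,j)$ with west color $\gamma$.
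- For each letter $z$, the *vertical gate* $\beta_m(z,i,j)$ has as inputs the sources $(\tau,i,j)$ with top $z$. Its outputs are the sources $(\tau,i,j+1)$ with bottom $z$.
- Each source $v$ has two *halves*, indexed by $m$, each of size $d_v/2$.

The size of a gate is the total size of its outputs. In a linear solution, a gate will equal its outputs minus a linear function of its inputs.

**Tags.** Since $\binom{10}{5}=252$ and $\binom84=70$, we can give the colors distinct 5-element subsets of $[10]$ as codes, and the letters distinct 4-element subsets of $[8]$. We use 43 tags.

- There are 20 horizontal tags $(i,u)$, with $u\in[10]$. Such a tag is attached to the sources in column $i$ whose east code contains $u$, and to those in column $i+1$ whose west code contains $u$.
- There are 16 vertical tags $(j,u)$, with $u\in[8]$. Such a tag is attached to the sources in row $j$ whose top code contains $u$, and to those in row $j+1$ whose bottom code contains $u$.
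- There are 2 column tags and 2 row tags, each attached to the sources in its column or row.
- There are 3 tags $\theta_0,\theta_1,\theta_2$, attached to all sources.

The gate $\alpha(\gamma,i,j)$ carries the horizontal tags $(i,u)$ with $u$ in the code of $\gamma$, the tag of row $j$, and $\theta_0$. The gate $\beta_m(z,i,j)$ carries the vertical tags $(j,u)$ with $u$ in the code of $z$, the tag of column $i$, $\theta_0$ and $\theta_m$. Half $m$ of a source $v$ carries $\theta_m$ and all the horizontal, vertical, column and row tags attached to $v$.

No code contains another, and a tile is determined by its four labels. Hence the scope of a gate consists exactly of its inputs and outputs, and the scope of a half of $v$ is $\{v\}$.

No tag set contains another. Checks of the same kind have distinct tag sets of equal cardinality. A horizontal gate has horizontal tags but no vertical ones, and the reverse holds for a vertical gate. A half has tags of both kinds but lacks $\theta_0$, which every gate carries.

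**Requirements.** There are 21.

| | One for each | $\mathcal L$ | $\mathcal P$ | Number |
|---|---|---|---|---|
| Q0 | | all halves | all sources | 1 |
| Q1 | $i$ | the gates $\alpha(\cdot,i,\cdot)$ and their inputs | both halves of their outputs | 2 |
| Q2 | $i$ | the gates $\alpha(\gamma,i,\cdot)$ with $\gamma$ reversible, and their outputs | both halves of their inputs | 2 |
| Q3 | $j,m$ | the gates $\beta_m(\cdot,\cdot,j)$ and their inputs | both halves of their outputs | 4 |
| Q4 | $j,m$ | the gates $\beta_m(\cdot,\cdot,j)$ and their outputs | half $m$ of their inputs | 4 |
| Q5 | $i,j,m$ | the gates $\alpha(\cdot,i,j)$, $\beta_m(\cdot,i,j)$, $\beta_m(\cdot,i+1,j)$ | the gates $\alpha(\cdot,i,j+1)$ | 8 |

The placement $\mathbf s(n)$ of this check system has $43+21=64$ users. Let $\lambda(n)$ be the total size of its checks.

**Lemma 4.** If $n\notin\mathcal H$, then over every finite field the system has linear solutions at arbitrarily large scales $b$, with defect $O(n+\log b)$.

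*Proof.* See Appendix D.

**Lemma 5.** If $n\in\mathcal H$, then no polymatroid satisfies (G1)–(G4) for this system.

*Proof.* See Appendix E.

### D. Comparison to State-of-the-Art

The capacity region of index coding with at most five messages, one per receiver, is a known polyhedron [10]. Chan and Grant showed that capacity regions of networks need not be polyhedral [11].

The closest results are undecidability theorems in which the combinatorial structure is part of the input. Li proved that solvability of network coding is undecidable [12]. Kühne and Yashfe proved undecidability of entropic and almost multilinear representability of matroids [13], and Yashfe treated limits of entropy polymatroids [14]. A recent preprint shows that one cannot decide whether a specified achievable broadcast rate of a given side-information digraph can be strictly improved [15, Appendix A].

In Theorem 1 the structure is fixed and only the sizes vary. To our knowledge, undecidability of optimal delivery or index coding was not known for any fixed number of users. This distinction matters for [6], since a theorem about growing graphs is compatible with a finite solution for every $K$. It is also what makes Theorem 3 below possible.

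Several ingredients come from earlier work. Broadcasting the difference between a message and a function of other messages is the standard reduction from network coding to index coding [16]. Replacing a message with several requesters by a clique follows Maleki, Cadambe and Jafar [17]. Representing a map $A$ by a variable $y-Ax$ is the device behind the Dowling geometries of [13], [14]. The box count in Appendix B goes back to Erdős [18], and simulation by tiles to Wang and Berger [19]. Fu, Miller and Slofstra proved a fixed-size undecidability theorem of similar spirit for quantum correlations, by group-theoretic methods [20].

## IV. Closed Forms and Approximation

Call a real function *finitely describable* if its graph is defined by a finite formula built from real constants, $+$, $\times$, $\exp$, comparisons, Boolean connectives and quantifiers over real variables.

This class contains the values of linear and semidefinite programs of fixed dimension whose data are polynomials in $\mathbf s$. It also contains single-letter expressions, that is, optimizations of entropies of finitely many random variables on alphabets of fixed finite sizes. The constants in a formula need not be computable.

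**Theorem 3.** For every $K\ge64$ and every prime power $q$, neither $R^*$ nor $R_q$ is finitely describable.

*Proof.* See Appendix G.

In particular, no finite list of linear converse bounds is tight for all placements of 64 users. Time-sharing among a finite list of codes is not always optimal either.

**Remark 1.** At fixed $K$, Theorem 2 cannot be strengthened to rule out approximating the value within a constant factor. The function $R^*$ is homogeneous, is 1-Lipschitz in the $\ell_1$ norm, and is at least $\|\mathbf s\|_1/K$. For each $K$ and $\varepsilon>0$, some finite table therefore gives it within a factor $1+\varepsilon$. We do not settle whether this table can be computed from $K$ and $\varepsilon$.

## V. Conclusion

Optimal clique cover delivery can be computed at a cost that depends only on the number of users. For unrestricted or linear delivery, the exact large-file optimum cannot be decided at any cost once there are 64 users, and it has no finite description. Two questions remain. The first is the smallest number of users for which this happens; we have not tried to minimize it. The second is whether some algorithm, uniform in $K$, approximates the unrestricted optimum within the logarithmic factor that [6] achieves for clique covers.

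## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, 2015.

[3] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, 2011.

[4] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, 2018.

[5] K. Wan, D. Tuninetti and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, 2020.

[6] S. M. Asghari, Y. Ouyang, A. Nayyar and A. S. Avestimehr, "An approximation algorithm for optimal clique cover delivery in coded caching," arXiv:1710.10718.

[7] M. Langberg and A. Sprintson, "On the hardness of approximating the network coding capacity," *IEEE Trans. Inf. Theory*, 2011.

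[8] M. Minsky, "Size and structure of universal Turing machines using tag systems," *Proc. Symp. Pure Math.*, vol. 5, 1962.

[9] Y. Rogozhin, "Small universal Turing machines," *Theoret. Comput. Sci.*, 1996.

[10] F. Arbabjolfaei, B. Bandemer, Y.-H. Kim, E. Şaşoğlu and L. Wang, "On the capacity region for index coding," *Proc. IEEE ISIT*, 2013.

[11] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, 2008.

[12] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, 2023.

[13] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465.

[14] G. Yashfe, "On the recognition problem for limits of entropy polymatroids," preprint, 2025.

[15] "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918, 2026.

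[16] M. Effros, S. El Rouayheb and M. Langberg, "An equivalence between network coding and index coding," *IEEE Trans. Inf. Theory*, 2015.

[17] H. Maleki, V. R. Cadambe and S. A. Jafar, "Index coding—an interference alignment perspective," *IEEE Trans. Inf. Theory*, 2014.

[18] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, 1964.

[19] R. Berger, "The undecidability of the domino problem," *Mem. Amer. Math. Soc.*, no. 66, 1966.

[20] H. Fu, C. A. Miller and W. Slofstra, "The membership problem for constant-sized quantum correlations is undecidable," arXiv:2101.11087.

[21] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, 1996.

## Appendix A. Proof of Lemma 1

Order the users with the tags first. For a check $c$, let $\theta$ be the first tag in $\mathcal T_c$. No earlier user caches $X_{c,\theta}$. Summing the sizes of these pieces gives $R_{\rm ac}\ge\lambda$.

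Now take a linear solution. For each element $e$, let $S_e$ be the sum of the pieces $X_{e,k}$. Put $x=(S_v)_{v\in\mathcal V}$. The server sends $\eta(x)$, and it sends $S_c-\sigma_c(x)$ for every check $c$. This takes $b\lambda+\delta$ symbols.

User $k$ caches all pieces of each $e\in\mathcal L_k$, so it learns $\sigma_{\mathcal L_k}(x)$. It then computes $\sigma_{\mathcal P_k}(x)$. A tag user can do this because the scopes of its checks lie in $\mathcal L_k$. Any other user can do it by its requirement. The user thus obtains $S_e$ for each $e\in\mathcal P_k$. It caches every other piece of $e$, so it recovers $X_{e,k}$. ∎

## Appendix B. Proof of Lemma 2

Take a sequence of schemes achieving $\lambda$. Rounding affects only $O(1)$ bits and is ignored. We pass to subsequences whenever needed, so that normalized entropies converge.

**Step 1: the pieces of a check are interchangeable.** For a set $\mathcal S$ of pieces, let

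$$f(\mathcal S)=\lim_{b\to\infty}\tfrac1b H(Y\mid X_{\mathcal S^c}).$$

Since the pieces are independent, $f$ is a polymatroid. It is bounded by $\lambda$.

Let $\mathcal B_k$ be the set of elements outside $\mathcal L_k\cup\mathcal P_k$. Suppose that $\mathcal S$ consists of pieces of elements of $\mathcal B_k$, and $\mathcal Q$ consists of pieces requested by user $k$. The complement of $\mathcal S\cup\mathcal Q$ contains the cache of $k$. Fano's inequality therefore gives

$$f(\mathcal S\cup\mathcal Q)-f(\mathcal S)=\lim\tfrac1b I(Y;X_{\mathcal Q}\mid X_{(\mathcal S\cup\mathcal Q)^c})=d(\mathcal Q).\tag{3}$$

For a set $\mathcal U$ of tags, let $\mathcal S(\mathcal U)$ contain all pieces of the checks $c$ with $\mathcal T_c\subseteq\mathcal U$. For $\theta\in\mathcal U$, apply (3) to user $\theta$:

$$f(\mathcal S(\mathcal U\setminus\{\theta\}))\le f(\mathcal S(\mathcal U))-\sum_{c:\ \theta\in\mathcal T_c\subseteq\mathcal U}d_c.$$

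Start from the set of all tags and remove them one at a time. Removing all of them shows that $f$ equals $\lambda$ on the set of all pieces. Stopping at $\mathcal U$ shows that $f(\mathcal S(\mathcal U))\le\sum_{\mathcal T_c\subseteq\mathcal U}d_c$.

Take $\mathcal U=\mathcal T_c$. No other tag set is contained in $\mathcal T_c$, so all the pieces of $c$ together have $f\le d_c$. By (3), each one of them already has $f=d_c$. Thus any piece of $c$ determines the others with respect to $f$. A source has only one piece. Hence $f(\mathcal S)$ depends only on which elements have a piece in $\mathcal S$, and we regard $f$ as a function on sets of elements.

**Step 2: an approximate solution.** Choose one piece $\xi_e$ of each element $e$. Let $\Omega$ consist of $Y$ and all the other pieces. Put $g(\mathcal J)=\lim\frac1bH(\xi_{\mathcal J}\mid\Omega)$. Then $g(e)\le d_e$, and

$$g(\mathcal J\mid\mathcal J^c)=d(\mathcal J)-f(\mathcal J).$$

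In particular $g(\mathcal V\cup\mathcal C)=d(\mathcal V)$. By (3), for every user $k$,

$$g(\mathcal P_k\mid\mathcal L_k)=g(\mathcal P_k\cup\mathcal B_k\mid\mathcal L_k)-g(\mathcal B_k\mid\mathcal L_k\cup\mathcal P_k)=d(\mathcal P_k)-f(\mathcal P_k\cup\mathcal B_k)+f(\mathcal B_k)=0.$$

Every check has a tag, so the sources determine all checks. It follows that $g(\mathcal V)=d(\mathcal V)$, and so $g$ is additive on sources. For sets $\mathcal L,\mathcal L'$ of sources, submodularity now gives

$$g(c\mid\mathcal L\cap\mathcal L')\le g(c\mid\mathcal L)+g(c\mid\mathcal L').$$

Intersecting over the tags of $c$, we obtain $g(c\mid\mathcal N_c)=0$.

**Step 3: exact functions on a large set.** Consider the dependencies $\mathcal N_c\to c$ together with the requirements, and let $r$ be their number. Let $\mathcal X$ be the alphabet of $\xi_{\mathcal V}$.

For each dependency $\mathcal L\to\mathcal P$, the nonnegative variable $-\log\Pr[\xi_{\mathcal P}\mid\xi_{\mathcal L},\Omega]$ has mean $o(b)$. The variable $\log(|\mathcal X|\Pr[\xi_{\mathcal V}\mid\Omega])$ also has mean $o(b)$. Its negative part has mean at most 1, because $t\log(1/t)\le1$. By Markov's inequality there is $\epsilon=o(b)$ such that, with probability at least $1/2$, all these variables are at most $\epsilon$. Call such outcomes *good*.

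Fix a value of $\Omega$ for which the good outcomes have conditional probability at least $1/2$. They include at least $2^{-\epsilon-1}|\mathcal X|$ different values of $\xi_{\mathcal V}$.

For each dependency and each value of $\xi_{\mathcal L}$, at most $2^\epsilon$ values of $\xi_{\mathcal P}$ occur in good outcomes. Select one of them uniformly, making all selections independently, and select arbitrarily if there is none. This defines one function for each dependency. A given good outcome obeys all these functions with probability at least $2^{-r\epsilon}$.

Consequently there are functions $\sigma_c(x_{\mathcal N_c})$ and a set $\mathcal G\subseteq\mathcal X$ of density $2^{-o(b)}$ with the following property. On $\mathcal G$, the right side of each requirement is a fixed function of its left side.

**Step 4: many copies.** Fix $N$, and draw $N$ independent uniform values for each source. Let $\mathcal E$ be the event that all $N^{|\mathcal V|}$ ways of selecting one value per source give a point of $\mathcal G$.

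By Jensen's inequality, replacing one coordinate by $N$ independent values turns a density $p$ into a density of at least $p^N$. Doing this for each coordinate gives

$$\Pr[\mathcal E]\ge\left(|\mathcal G|/|\mathcal X|\right)^{N^{|\mathcal V|}}=2^{-o(b)}.$$

Condition on $\mathcal E$. Assign the drawn values to the first $N$ copies of the sources, and evaluate each instance by $\sigma_c$. The copies have joint entropy $Nb\,d(\mathcal V)-o(b)$. All requirements hold exactly, and the distribution is invariant under permuting the copies of a source.

Divide the entropies by $b$ and let $b\to\infty$. This gives (G1)–(G4) for $N$ copies. Finally let $N\to\infty$ along a subsequence on which the value of every finite set converges. ∎

## Appendix C. Proof of Lemma 3

Each side of each production contains exactly one head letter. A given head letter always occupies the same position in the left sides, and the left sides are distinct. So each row has one head letter, and at most one production applies to it.

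The letter $\bullet$ occurs only to the left of the head. From $w_2$ on, each row begins with ${\vdash}{\circ}\square$ and ends with $\dashv$ or some $\dashv_q$.

**Undecidability.** The first $n$ steps produce $\mathsf B{\ast}^{n-1}{\dashv}$. The head then repeatedly removes the last $\ast$ and adds one to a base-5 counter on its left. When no $\ast$ remains, the head is $\mathsf T$ and stands just after the expansion of $n-1$.

Suppose this expansion contains exactly one digit 4. The head moves to that digit, replaces it by $a_0$ and enters state $q_0$. From then on the productions simulate the machine, with the triangle pointing at the scanned cell. At the left edge a $\square$ becomes a blank. At the right edge the letters $\mathsf C_a$ shift the tape one place left and insert a blank, after which $\mathsf F$ returns and restores the state.

Every finite configuration with state $q_0$ and scanned symbol $a_0$ arises in this way from an $n$ that can be computed from it. Hence $\mathcal H$ is undecidable.

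**Paths.** A path with bottom word $w_t$ begins with $\tau_\vdash\tau_\circ$. It then copies letters in color pre, uses the tiles of at most one production $\pi$, and copies letters in color $\mathrm{post}_\pi$. Spare tiles cannot occur, because no tile has east color start.

The head letter cannot be copied, so it lies under a production tile. The head is the last letter only in $w_1$, where it is $\mathsf A$, and $\mathsf A$ is not the bottom of any first tile. So both tiles of the production occur, and the production applies to $w_t$. This proves statements 1 and 2, and it identifies the top word of $P_t$.

Now take a path with the top word and last tile of $P_t$. Its first top letter is $\circ$, so it begins with $\tau_L$ or $\tau_\vdash$. A path beginning with $\tau_L$ continues only with $\tau_M$ and possibly a final $\tau_R$. A path beginning with $\tau_\vdash$ uses neither of these. This settles the case $t=0$.

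For $t\ge1$, the last tile has east color $\mathrm{post}_\pi$, which identifies $\pi$. The head letter of the top word fixes the position of $\pi$. Every other tile is then fixed by its colors and its top letter. ∎

## Appendix D. Proof of Lemma 4

Since $n\notin\mathcal H$, all the paths $P_t$ exist. Fix $T\ge n$ and put $b=2^{T+1}$. For $0\le t\le T$, take $b2^{-t}$ replicas of $P_t$. Add two replicas of the short path $\tau_\vdash\tau_\circ$. Put half of the replicas of each path in class 1 and the others in class 2. Each position of each replica is a *cell*, labeled by its tile.

Consider the six named tiles $\tau_L,\tau_M,\tau_R,\tau_\vdash,\tau_\circ,\tau_\bullet$ and the two first tiles with bottom $\bullet$. Each of them has exactly $b$ times its size in cells. For $\tau_\bullet$ this is the identity $\sum_{t=1}^n2^{-t}(n-t)=n-2+2^{1-n}$. For $\tau_\vdash$ and $\tau_\circ$ it is $\sum_{t=1}^Tb2^{-t}+2=b$. The other cases are immediate.

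Any other tile has an even number of cells, and this number is at most $b\sum_{t\ge1}2^{-t}(n+2+t)=b(n+4)$. Add *filler* cells to bring the number to $b$ times the size of the tile, and divide them equally between the classes. All cells of a spare tile are filler.

Let $V$ be the vector space over $\mathbb F_q$ with the cells as a basis. Define linear maps $A,B_1,B_2$ on $V$ as follows.

- $A$ sends a cell to the next cell of its replica. It sends last cells and filler to zero.
- For $t<T$, match the class-$m$ replicas of $P_t$ bijectively with all the replicas of $P_{t+1}$. Then $B_m$ sends position $p$ of such a replica to position $p+1$ of its match.
- $B_m$ sends the class-$m$ filler cells with top $z$ to distinct cells of the spare tile of $z$. This is possible because $z$ is a plain or head letter, and there are at most $2bD(n+4)$ filler cells with top $z$, half of them in class $m$.
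- $B_m$ sends all remaining cells to zero.

On each cell we have $AB_m=B_mA$. The map $A$ sends east color $\gamma$ into west color $\gamma$, and it does so bijectively when $\gamma$ is reversible. By Lemma 3, $B_m$ sends top letter $z$ into bottom letter $z$.

The sources of parity $(i,j)$ together form a vector $x_{ij}\in V$. Let the horizontal gates be the components of $x_{i+1,j}-Ax_{ij}$, grouped by west color. Let the vertical gates be the components of $x_{i,j+1}-B_mx_{ij}$, grouped by bottom letter. Let half $m$ of a source be its class-$m$ coordinates. These maps have the prescribed scopes and sizes.

Requirements Q0–Q3 hold directly. Requirement Q5 follows from

$$x_{i+1,j+1}-Ax_{i,j+1}=(x_{i+1,j+1}-B_mx_{i+1,j})+B_m(x_{i+1,j}-Ax_{ij})-A(x_{i,j+1}-B_mx_{ij}).$$

In Q4, the left side gives $B_mx_{ij}$. This reveals all class-$m$ coordinates except those in the replicas of $P_T$ and of the short path. Let $\eta$ list these $O(n+T)$ coordinates. ∎

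## Appendix E. Proof of Lemma 5

Suppose that $h$ satisfies (G1)–(G4). We show that $n\notin\mathcal H$. In this appendix, "gate" means an instance of a gate.

### Local properties

The *support* of a set consists of the copies in it and the arguments of the instances in it. By (G1) and (G2), $h$ is additive over sets with disjoint supports. In particular, a part of a condition may be dropped if its support is disjoint from that of everything else.

Each of Q0–Q4 is a union of statements, one per gate (one per source in Q0), whose scopes are pairwise disjoint. By additivity, each statement holds separately. We obtain:

- **(a)** The two halves of a copy determine it.
- **(b)** A gate and its inputs determine its outputs.
- **(c)** A gate of reversible color and its outputs determine its inputs.
- **(d)** A gate $\beta_m$ and its outputs determine half $m$ of its inputs.

**Claim 1 (Deletion).** If the outputs of a gate $\sigma$ avoid the support of $A\cup B$, then $h(A\mid B,\sigma)=h(A\mid B)$. For a gate of reversible color, the same holds if its inputs avoid that support.

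*Proof.* Let $O$ be the support of $A\cup B$ together with the inputs, and let $y$ be the outputs. By (b), (G1) and (G2),

$$h(\sigma\mid O)\ge h(y\mid O)=d(y)\ge h(\sigma).$$

So $I(\sigma;O)=0$, and $O$ determines $A\cup B$. For a reversible color, the inputs and the outputs have the same total size, namely $n+1$ or $1$. By (c) we may then exchange their roles. ∎

### The rank of a sequence

Let $\mathbf S=(S_1,\dots,S_\ell)$ be a sequence of sets of tiles, and fix a parity $(i,j)$. For every position $p$ and every tile $\tau$, take two copies $y_{p,\tau}$ and $z_{p,\tau}$ of the source $(\tau,i+p,j)$, all distinct. Put

$$x_{p,\tau}=\begin{cases}y_{p,\tau}&\text{if }\tau\in S_p,\\ z_{p,\tau}&\text{otherwise.}\end{cases}$$

Let $\Gamma$ consist of all the $z_{p,\tau}$ and, for each $p<\ell$ and each color, the horizontal gate with inputs from $x_p$ and outputs from $y_{p+1}$. Define

$$\rho_{ij}(\mathbf S)=h(y_{\ell,S_\ell}\mid\Gamma),\qquad \rho(\mathbf S)=\tfrac14\sum_{i,j}\rho_{ij}(\mathbf S),$$

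where $y_{p,S}=\{y_{p,\tau}:\tau\in S\}$. By (G4), the value does not depend on the choice of copies. For intuition, in a linear solution $\rho$ is the normalized rank of $\Pi_{S_\ell}A\cdots A\,\Pi_{S_1}$, where $\Pi_S$ projects onto the tiles in $S$.

Deleting the gates from the last position to the first shows that

$$h(y_{1,S}\mid\Gamma)=d(S)\quad\text{for every set }S\text{ of tiles}.\tag{4}$$

We identify a tile with its singleton set. Let $\mathrm{East}(\gamma)$ and $\mathrm{West}(\gamma)$ be the sets of tiles with east color $\gamma$ and west color $\gamma$. For a word $w$, let $\mathrm{top}(w)$ be the sequence whose $p$-th set contains the tiles whose top is the $p$-th letter of $w$. Define $\mathrm{bot}(w)$ in the same way.

**Claim 2.**

1. The value $\rho(\mathbf S)$ is unchanged if each $S_p$ is reduced to the tiles that occur at position $p$ of a path in $S_1\times\dots\times S_\ell$. In particular, it is zero if there is no such path.
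2. Dropping the first set, dropping the last set, or enlarging the last set does not decrease $\rho$.
3. For $\ell\ge2$, $\rho$ is subadditive under disjoint unions in the first set and in the last set.
4. Let $\gamma$ be reversible. If $S_1\subseteq\mathrm{West}(\gamma)$, then $\rho(\mathrm{East}(\gamma),\mathbf S)=\rho(\mathbf S)$. If $S_\ell\subseteq\mathrm{East}(\gamma)$, then $\rho(\mathbf S)\le\rho(\mathbf S,\mathrm{West}(\gamma))$.
5. For every word $w$, $\rho(\mathrm{top}(w))\le2\rho(\mathrm{bot}(w))$.

*Proof.* 1) Let $p<\ell$, and suppose the east color of $\tau\in S_p$ is not a west color in $S_{p+1}$. The outputs of the corresponding gate occur nowhere else, so the gate can be deleted. The expression then no longer depends on whether $\tau\in S_p$.

Next let $p>1$, and suppose the west color of $\tau\in S_p$ is not an east color in $S_{p-1}$. All inputs of the corresponding gate are $z$'s. By (b) and (G2), we can replace this gate in $\Gamma$ by its outputs, which include $y_{p,\tau}$. If $p=\ell$, removing $\tau$ from $S_p$ therefore changes nothing. If $p<\ell$, swapping $y_{p,\tau}$ with $z_{p,\tau}$ gives the expression for the sequence with $\tau$ removed, and (G4) applies.

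Repeat these two removals as long as possible. Every remaining tile then extends in both directions to a path.

2) Dropping the first set removes conditioning. For the last set, (b) shows that $\Gamma$ and $y_{\ell-1,S_{\ell-1}}$ determine $y_{\ell,S_\ell}$, and we then remove conditioning. Enlarging the last set enlarges the target and leaves $\Gamma$ unchanged.

3) For the last set this is subadditivity of $h$. For the first set, let $S_1=S\sqcup S'$ and write $y=y_{\ell,S_\ell}$. By (4), $I(y_{1,S};y_{1,S'}\mid\Gamma)=0$. Hence

$$I(y;y_{1,S'}\mid\Gamma)\le I(y;y_{1,S'}\mid\Gamma,y_{1,S})\le h(y\mid\Gamma,y_{1,S}),$$

and so

$$h(y\mid\Gamma)\le h(y\mid\Gamma,y_{1,S'})+h(y\mid\Gamma,y_{1,S}).$$

In the first term on the right, swap $y_{1,\tau}$ with $z_{1,\tau}$ for $\tau\in S'$ and drop the unused copies. The result is $\rho_{ij}(S,S_2,\dots,S_\ell)$. The second term is symmetric.

4) For the first statement, delete the gates that leave the new first position. The gate of color $\gamma$ can be deleted because its inputs occur nowhere else. The others can be deleted because their outputs occur nowhere else. What remains is $\rho(\mathbf S)$ with the column parity shifted, and averaging removes the shift.

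For the second statement, add the new gates and the new $z$'s to $\Gamma$. By Claim 1 this does not change $h(y_{\ell,S_\ell}\mid\Gamma)$. By (c), the new gate of color $\gamma$ and $y_{\ell+1,\mathrm{West}(\gamma)}$ determine $y_{\ell,S_\ell}$.

5) Take $x,y,z,\Gamma$ for $\mathrm{top}(w)$ at parity $(i,j)$, and call the target $O$. For $m=1,2$, take new copies $x^m,y^m,z^m$ for $\mathrm{bot}(w)$ at parity $(i,j+1)$, with condition $\Gamma^m$ and target $O^m$.

Let $\Theta$ contain, for all $m$, $p$ and letters, the gates $\beta_m$ from $y_p$ to $y^m_p$ and from $z_p$ to $z^m_p$. Their outputs are new and pairwise disjoint. By Claim 1, $h(O\mid\Gamma)=h(O\mid\Gamma,\Theta)$.

Every gate $\beta_m$ from $x_p$ to $x^m_p$ belongs to $\Theta$. Indeed, for the $p$-th letter of $w$ it joins $y$'s to $y^m$'s, and for any other letter it joins $z$'s to $z^m$'s. Apply Q5 to the copies $x_p,y_{p+1},x^m_p,y^m_{p+1}$, which have four different parities. It shows that $\Gamma\cup\Theta$ determines the gates in $\Gamma^m$. By (b), it also determines the $z^m$'s.

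Finally, by (d) and (a), the sets $\Theta$, $O^1$ and $O^2$ determine $O$. Therefore

$$h(O\mid\Gamma,\Theta)\le h(O^1\mid\Gamma^1)+h(O^2\mid\Gamma^2)=2\rho_{i,j+1}(\mathrm{bot}(w)).$$

Average over the parities. ∎

### The sizes force the input

**Claim 3.** $\rho(P_0)\ge1$.

*Proof.* Put $\mu_\ell=\rho(\tau_M^\ell)$ and $r_\ell=\rho(\mathrm{bot}(\bullet^\ell))$.

Consider the configuration for $\tau_M^\ell$, and apply (c) backwards along the gates of color in. It shows that $\Gamma$, $y_{\ell,\tau_M}$ and the $\ell-1$ copies $y_{2,\tau_R},\dots,y_{\ell,\tau_R}$ determine $y_{1,\tau_M}$. Each $y_{p,\tau_R}$ has size 1, so (4) gives

$$\mu_\ell\ge n-\ell+1.\tag{5}$$

The tiles with top $\bullet$ are $\tau_M$ and $\tau_\bullet$. In the configuration for $\mathrm{top}(\bullet^\ell)$, delete all gates of colors other than in and pre. The gates of these two colors, each taken with its part of the target, have disjoint supports. By additivity,

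$$\rho(\mathrm{top}(\bullet^\ell))=\mu_\ell+\rho(\tau_\bullet^\ell).$$

In a path with bottom word $\bullet^{\ell+1}$, the first $\ell$ tiles must be $\tau_\bullet$. Parts 1 and 2 of Claim 2 give $r_{\ell+1}\le\rho(\tau_\bullet^\ell)$. With part 5, we obtain

$$2r_\ell\ge\mu_\ell+r_{\ell+1}.$$

Iterating and using (5),

$$r_1\ge\sum_{\ell=1}^{n+1}2^{-\ell}\mu_\ell\ge\sum_{\ell=1}^n2^{-\ell}(n-\ell+1)+2^{-n-1}\mu_{n+1}.$$

By (4) and (2), $r_1$ equals the last sum. Hence $\mu_{n+1}=0$.

Now $\mathrm{East}(\mathrm{in})=\{\tau_L,\tau_M\}$ and $\mathrm{West}(\mathrm{in})=\{\tau_M,\tau_R\}$. Parts 4, 3 and 2 of Claim 2 give

$$\mu_n\le\rho(\tau_L\tau_M^n)+\mu_{n+1}\le\rho(\tau_L\tau_M^n\tau_R)+\rho(\tau_L\tau_M^{n+1})+\mu_{n+1}\le\rho(P_0)+2\mu_{n+1}.$$

Since $\mu_n\ge1$ by (5), the claim follows. ∎

### The computation cannot stop

Suppose that $P_t$ exists, and let $w$ be its top word. Replace the last set of $\mathrm{top}(w)$ by the last tile of $P_t$. By Lemma 3, $P_t$ is the only path through the resulting sequence. Parts 1, 2 and 5 of Claim 2 give

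$$\rho(P_t)\le\rho(\mathrm{top}(w))\le2\rho(\mathrm{bot}(w)).$$

The word $w$ begins with $\circ$, and $w_{t+1}={\vdash}w$. The tiles with bottom $\circ$ form $\mathrm{West}(\mathrm{left})$, and those with bottom $\vdash$ form $\mathrm{East}(\mathrm{left})$. By part 4,

$$\rho(\mathrm{bot}(w_{t+1}))=\rho(\mathrm{bot}(w))\ge\tfrac12\rho(P_t).$$

If $\rho(P_t)>0$, part 1 shows that some path has bottom word $w_{t+1}$. By Lemma 3, a production then applies to $w_{t+1}$, and the path is the unique path $P_{t+1}$. Part 1 now gives $\rho(P_{t+1})\ge\rho(P_t)/2$.

Starting from Claim 3, we conclude that $P_t$ exists for every $t$ and that $\rho(P_t)\ge2^{-t}$. Thus $n\notin\mathcal H$. ∎

## Appendix F. Proof of Theorems 1 and 2

All sizes in Section III-C are rational affine functions of $(n,2^{-n})$. The set $\mathcal H$ is undecidable by Lemma 3. Statement 1 of Theorem 1 is part of Lemma 1. Statement 2 follows from Lemmas 4 and 1 together with (1). Statement 3 follows from Lemmas 2 and 5 together with (1).

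For Theorem 2, multiply $\mathbf s(n)$ and $\lambda(n)$ by $2^{n+1}$ to make them integral. If $K>64$, add users who need nothing and cache none of these subfiles. By homogeneity, the resulting instance of Problem 1 has a positive answer exactly when $n\notin\mathcal H$.

Moreover, $n\notin\mathcal H$ exactly when both $R_{\rm ac}=\lambda$ and $R^*=R_{\rm ac}$ hold for this instance. The first equality is decidable, so the second is not. The same arguments apply to $R_q$. ∎

## Appendix G. Proof of Theorem 3

Wilkie's theorem [21] implies that the real field with exponentiation is o-minimal. That is, every subset of $\mathbb R$ defined by a formula of the kind in Section IV is a finite union of points and intervals.

The expressions for $\mathbf s(n)$ and $\lambda(n)$ make sense for all real $n\ge2$, and they are finitely describable. If $R^*$ were finitely describable, the set

$$\{n\in\mathbb R:\ n\ge2,\ R^*(\mathbf s(n))>\lambda(n)\}$$

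would be a finite union of points and intervals. By Theorem 1, its integer points form $\mathcal H$. Then $\mathcal H$ would be finite or cofinite, and hence decidable, which is a contradiction. The same proof applies to $R_q$, and to $K>64$ after adding idle users. ∎
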